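# On the evolution of moody conditional cooperation in the multiplayer iterated Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subjects in spatial Prisoner's Dilemma experiments reciprocate after they have cooperated, and ignore their neighbors after they have defected. Grujić, Cuesta and Sánchez (2012) left open the evolutionary origin of this moody conditional cooperation. We derive it from the equality $P=S$ of the weak dilemma used in the experiment, working throughout with long-run average payoffs.

In groups of any size, we prove that a moody rule (not necessarily linear) can be a Nash equilibrium if and only if $P=S$. We then study the adaptive dynamics of linear rules. When the costs of cooperating are small and the degree exceeds an explicit bound, unconditional players who mostly defect evolve, on every regular network, response slopes proportional to $T-R$ after cooperating and to $P-S$ after defecting. For $P=S$ this is the experimental pattern. Finally, on locally sparse networks of large degree $k$, rules of this shape with slopes of order one are attracting in an explicit region, which is nonempty exactly when $(T-P)/(T-R)>k$. The two dynamical results hold up to controlled errors, over finite times much longer than the relaxation time.

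## 1. Introduction

Experiments on the spatial Prisoner's Dilemma have revealed an asymmetric form of reciprocity (Grujić et al., 2010; see also Gracia-Lázaro et al., 2012). A subject who has just cooperated is more likely to do so again the more neighbors cooperated. A subject who has just defected cooperates with a low probability that hardly depends on the neighbors. This behavior is called moody conditional cooperation.

Grujić, Cuesta and Sánchez (2012) asked whether such players can coexist with unconditional cooperators and defectors. They took the moody rule as given. They singled out its evolutionary origin as an important problem for which they saw no tractable approach. Later work reproduced the pattern in simulations of reinforcement learning (Cimini and Sánchez, 2014; Ezaki et al., 2016). We know of no theorem showing that selection produces it.

The closest analytical work concerns equalizers, which are strategies that make a co-player's payoff independent of what she does. Two-player equalizers were found by Boerlijst et al. (1997). They are belief-free equilibria in the sense of Ely and Välimäki (2002), and zero-determinant strategies in the sense of Press and Dyson (2012). Multiplayer versions appear in Ely and Välimäki (2002) and Hilbe et al. (2014). LaPorte et al. (2023) analyzed the adaptive dynamics of memory-one strategies in the two-player donation game, where equalizers arise as critical points.

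Our starting point is that reciprocity has a cost to compensate, and that this cost depends on the partner's action. Cooperating costs $T-R$ against a cooperator and $P-S$ against a defector. The experiment had $P=S$, so a defecting partner has nothing to compensate. For two players this observation is a special case of the known equalizer formulas. With more players a single action is directed at everybody, and reactions spread through third parties. We prove that the conclusion survives in three forms.

1. In groups of any size, moody Nash equilibria exist if and only if $P=S$ (Theorem 1). This is exact, and the response after cooperating need not be linear.
2. Among linear rules, and for small costs, selection builds the moody rule from unconditional ancestors (Theorem 2). For the mostly defectors of Grujić et al. (2012), this holds in all groups of four or more and on all regular networks of degree at least three.
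3. On locally sparse networks of large degree, the same law for the slopes holds without their being small, and the threshold $b/c>k$ appears (Theorem 3).

Section 2 introduces the model, and Sec. 3 explains the mechanism for two players. Section 4 treats groups of any size. Section 5 follows the evolution of an unconditional population, and Sec. 6 deals with large degree. Section 7 discusses the results and their limits. The selection gradient is computed in the Appendix.

## 2. Game, strategies and selection

Players occupy the vertices of a finite simple graph in which every vertex has $k$ neighbors. A group of $n$ players is the complete graph with $k=n-1$. In each round player $i$ either cooperates ($s_i=1$) or defects ($s_i=0$) with all her neighbors. Let $x_i$ be the fraction of those neighbors who cooperate. Pairwise payoffs satisfy $T>R>P\ge S$, and the dilemma is *weak* if $P=S$.

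Subtracting $kP$ from the total payoff of a round and dividing by $T-P$ gives
$$U_i=\sum_{j\sim i}s_j-\alpha s_ix_i-\beta s_i(1-x_i),\qquad \alpha=k\,\frac{T-R}{T-P},\quad \beta=k\,\frac{P-S}{T-P}. \tag{1}$$
Strategies are evaluated by their long-run average payoff.

A *rule* prescribes cooperation with probability $p_C(x)$ after cooperating and $p_D(x)$ after defecting, where $x$ refers to the previous round. All probabilities lie in $(0,1)$. A rule is *moody* if $p_D$ is a constant $q$ and $p_C$ is nondecreasing with $p_C(0)>q$. A rule is *linear* if
$$p_C(x)=(1-x)p_0+xp_1,\qquad p_D(x)=(1-x)q_0+xq_1 .$$
Linear rules are the two-player memory-one strategies applied to a randomly sampled neighbor. They include unconditional players, plain conditional cooperators and the moody players of Grujić et al. (2012).

Linear rules will evolve by adaptive dynamics (Nowak and Sigmund, 1990; Dieckmann and Law, 1996). Let $W(p',p)$ be the average of (1) for a single mutant $p'$, placed at a uniformly random vertex among residents $p$. Each of the four probabilities $z\in\{p_1,p_0,q_1,q_0\}$ obeys
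$$\dot z=\sigma(z)\,\frac{\partial W(p',p)}{\partial z'}\Big|_{p'=p}, \tag{2}$$
where the mutational variance $\sigma$ is a smooth positive function. Random placement means that reproduction is well mixed, so relatives do not assort.

## 3. Two players

Let $k=1$. Player 2 uses a linear rule and player 1 does anything. Writing $\langle\cdot\rangle$ for long-run averages, the balance between player 2's consecutive moves (cf. Akin, 2016) reads
$$(1-p_0+q_0)\langle s_2\rangle=q_0+(p_1-p_0)\langle s_1s_2\rangle+(q_1-q_0)\langle s_1(1-s_2)\rangle .$$
Substituting into (1), player 1's payoff does not depend on her behavior when
$$p_1-p_0=\alpha(1-p_0+q_0),\qquad q_1-q_0=\beta(1-p_0+q_0).$$
These are the equalizers of Boerlijst et al. (1997). Their two slopes are in the ratio $(T-R):(P-S)$, so in a weak dilemma the line after defection is horizontal.

With more players the balance equation contains correlations between the opponents and no longer closes. The rest of the paper deals with this difficulty.

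## 4. Groups with any number of players

**Theorem 1.** *Consider a group of $n\ge2$ players.*

*(a) If some moody rule, used by everybody, is a Nash equilibrium, then $P=S$.*

*(b) Let $P=S$, $\bar u\in(P,R)$ and $g\in(0,1)$. There is a moody rule, with $p_C(0)-q=g$ and $p_C$ strictly increasing, that has the following property. If $n-1$ players use it, the remaining player earns exactly $\bar u$ per opponent in the long run, whatever her strategy and the initial actions. In particular, the rule is a Nash equilibrium.*

*Proof.* We use the original payoffs, shifted so that $P=0$. When $m$ opponents cooperate, the focal player earns $u_0(m)=Tm$ by defecting and $u_1(m)=Rm+S(k-m)$ by cooperating. Put $a_m=p_C(m/k)$. If she plays $s$, the number of opponents who cooperate in the next round is a sum of independent binomials,
$$m'=\mathrm{Bin}(m,a_{m-1+s})+\mathrm{Bin}(k-m,q).$$
For $m=0$ the first term is absent, so the law of $m'$ does not depend on $s$.

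(a) When everybody uses the rule, $(s,m)$ is a Markov chain with a positive stationary law $\pi$. Let $G$ be the mean payoff, and let $Q$ solve the Poisson equation
$$Q(s,m)+G=u_s(m)+\mathrm E[Q(s',m')\mid s,m].$$
The derivative of the focal payoff with respect to her probability of cooperating in state $(s,m)$ is
$$\pi(s,m)\,\mathrm E[Q(1,m')-Q(0,m')\mid s,m].$$
At a Nash equilibrium all these derivatives vanish.

In the states $(0,m)$, $0\le m\le k$, the generating function of $m'$ is
$$(1-a_{m-1}+a_{m-1}z)^m(1-q+qz)^{k-m}.$$
Since $a_{m-1}\ne q$, it vanishes to order exactly $k-m$ at $z=1-1/q$. These $k+1$ laws are therefore linearly independent, which forces $Q(1,\cdot)=Q(0,\cdot)$. The Poisson equation at $m=0$ now gives $u_1(0)=u_0(0)$, that is, $S=P$.

(b) For a function $V$ on $\{0,\dots,k\}$ with $V(0)=0$, define
$$\Phi_m(a)=\mathrm E\,V\big(\mathrm{Bin}(m,a)+\mathrm{Bin}(k-m,q)\big),$$
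$$H(s,m)=u_s(m)+\Phi_m(a_{m-1+s})-V(m).$$
It suffices to find a rule and a $V$ for which $H\equiv k\bar u$. Indeed, the expected payoff of each round is then $k\bar u+\mathrm E[V(m)-V(m')]$, and the sum over rounds telescopes.

*Half of the equations.* Take any $q\in(0,1-g]$, set $a_0=q+g$, and take any $a_1,\dots,a_k\in[a_0,1]$. Write $\Delta_m=V(m)-V(m-1)$. The conditions $H(0,m)=H(1,m-1)$, $1\le m\le k$, are equivalent to
$$\Delta_m=T+(T-R)(m-1)+(a_{m-1}-q)\,\mathrm E\,\Delta_{1+Z_m}, \tag{3}$$
where $Z_m=\mathrm{Bin}(m-1,a_{m-1})+\mathrm{Bin}(k-m,q)$.

The right side of (3) is an order-preserving contraction with constant at most $1-q$. Hence (3) has a unique solution, continuous in the parameters, with $T\le\Delta_m\le kT/q$. We use this $V$. Each $\Phi_m$ with $m\ge1$ is then strictly increasing.

Since $S=0$, we have $H(0,0)=H(1,0)=\mathrm E\,V(\mathrm{Bin}(k,q))$. Call this number $G$. It remains to arrange that $G=k\bar u$ and that
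$$e_m:=H(0,m)-H(1,m)=(T-R)m+\Phi_m(a_{m-1})-\Phi_m(a_m) \tag{4}$$
vanishes for $1\le m\le k$. Note that
$$H(1,k)=G-\sum_{m=1}^k e_m. \tag{5}$$

*Small $q$.* Since $\Pr(Z_1>0)\le kq$, equation (3) gives $\Delta_1\le T(1+k^2)/(1-g)$. Therefore
$$G\le kq\Delta_1+(kq)^2\,kT/q=O(q),$$
uniformly in the $a_m$. Fix $q_-\in(0,1-g)$ such that $G<k\bar u$ whenever $q=q_-$.

*A fixed point.* Write $a_m=a_0+t_m(1-a_0)$. On the box $[q_-,1-g]\times[0,1]^k$ consider the map
$$q\mapsto q+k\bar u-G,\qquad t_m\mapsto t_m+e_m,$$
with each coordinate truncated to its interval. By Brouwer's theorem it has a fixed point, which we now examine.

First, $G\le k\bar u$, because $G>k\bar u$ would force $q=q_-$.

Second, every $e_m\ge0$. Otherwise $t_m=0$, so $a_m=a_0\le a_{m-1}$, and (4) gives $e_m>0$. Moreover, $e_m>0$ forces $a_m=1$.

Third, no $a_m$ equals $1$. If $a_{m-1}=1$, then $e_m>0$ by (4), so $a_m=1$. Thus if any of $a_0,\dots,a_k$ equals $1$, so does $a_k$, and then $H(1,k)=kR$. By (5) this gives $G\ge kR>k\bar u$, a contradiction.

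It follows that all $e_m=0$. Also $q<1-g$, because $a_0<1$, and hence $G=k\bar u$. Finally, $e_m=0$ and (4) give $a_m>a_{m-1}$. ∎

Theorem 1 applies in particular to groups of nine with the experimental payoffs $T=10$, $R=7$, $P=S=0$. It does not say how a population would reach a moody rule, which is the question we take up next.

## 5. Evolution from unconditional behavior

### 5.1. Coordinates

For a linear rule put $p(s,x)=sp_C(x)+(1-s)p_D(x)$. The polynomial $p(\kappa,\kappa)-\kappa$ has degree at most two, is positive at $0$ and is negative at $1$. So it has exactly one root $\kappa\in(0,1)$, and this root is simple. Expanding around it,
$$p(s,x)=\kappa+\mu(s-\kappa)+\lambda(x-\kappa)+\nu(s-\kappa)(x-\kappa).$$
Here $\kappa$ is the mean-field level of cooperation, $\mu$ is the inertia, $\lambda$ is the mean slope and $\nu$ is the difference between the two slopes. In fact,
$$p_1-p_0=\lambda+(1-\kappa)\nu,\qquad q_1-q_0=\lambda-\kappa\nu,\qquad p_0-q_1=\mu-\lambda. \tag{6}$$
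We abbreviate
$$v=\kappa(1-\kappa),\quad \zeta=1-2\kappa,\quad \omega=1-2v,\quad \eta=|\mu|+|\lambda|+\max(\kappa,1-\kappa)|\nu| .$$
Note that $2\omega-\zeta^2=1$.

Regard the rule as the matrix with rows $(p_1,p_0)$ and $(q_1,q_0)$. Let $\mathbf w=(\kappa,1-\kappa)$ and $\mathbf e=(1,-1)$, so that $\mathbf w\cdot\mathbf w=\omega$ and $\mathbf w\cdot\mathbf e=-\zeta$. Since $(s,1-s)=\mathbf w+(s-\kappa)\mathbf e$, the gradient in (2) is
$$G_1\,\mathbf w\otimes\mathbf w+G_x\,\mathbf w\otimes\mathbf e+G_s\,\mathbf e\otimes\mathbf w+G_{sx}\,\mathbf e\otimes\mathbf e. \tag{7}$$
The coefficients are the derivatives of $W$ when the mutant's $p(s,x)$ is perturbed by $1$, $x-\kappa$, $s-\kappa$ and $(s-\kappa)(x-\kappa)$, respectively.

Along a direction $\mathbf a\otimes\mathbf b$ the coordinates change at the rates
$$\begin{aligned}d\kappa&=\frac{(\mathbf w\cdot\mathbf a)(\mathbf w\cdot\mathbf b)}{1-\mu-\lambda},& d\mu&=(\mathbf e\cdot\mathbf a)(\mathbf w\cdot\mathbf b)+\nu\,d\kappa,\\ d\nu&=(\mathbf e\cdot\mathbf a)(\mathbf e\cdot\mathbf b),& d\lambda&=(\mathbf w\cdot\mathbf a)(\mathbf e\cdot\mathbf b)+\nu\,d\kappa .\end{aligned} \tag{8}$$

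### 5.2. The selection gradient

Define
$$A_0=\frac{\lambda}{1-\mu}-\kappa\alpha-(1-\kappa)\beta,\qquad A_1=\frac{\nu}{1-\mu}-(\alpha-\beta).$$
Roughly, $A_0$ is the net gain from cooperating more often, and $A_1$ is the net gain from cooperating in the same rounds as one's neighbors. By (6), both vanish exactly when the slopes are $(1-\mu)\alpha$ and $(1-\mu)\beta$.

The graph enters through two numbers:

- The *clustering* $\chi$ is the mean number of common neighbors of two adjacent vertices, divided by $k$. It equals $1-1/k$ for groups, $3/8$ for the eight-neighbor lattice and $0$ for the four-neighbor lattice.
- The *overlap* is $\rho=(1+c_{\max})/k$, where $c_{\max}$ is the largest number of common neighbors of two distinct vertices.

**Lemma.** *The constants implied below do not depend on the graph or on $k$.*

*(i) If $\eta,\alpha,\beta=O(\varepsilon)$ and $\varepsilon$ is small, then*
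$$\begin{aligned}G_1&=A_0+O(\varepsilon^2),& G_x&=\tfrac vk(\mu+\chi\lambda)A_1+O(\varepsilon^3/k),\\ G_s&=\tfrac vk\lambda A_1+O(\varepsilon^3/k),& G_{sx}&=\tfrac{v^2}{k^2}\nu A_1+O(\varepsilon^3/k).\end{aligned}$$
*Moreover, a single player who switches to an arbitrary strategy changes her average of (1) by $O(|A_0|+|A_1|+\varepsilon^2)$.*

*(ii) If $\eta\le\eta_0<1$ and $\alpha,\beta=O(1)$, then $G_1=A_0/(1-\mu)+O(\rho)$. Up to errors $O\big((|A_0|+\rho)/k\big)$,*
$$G_x=\frac{v\mu}{k(1-\mu^2)}A_1,\qquad G_s=\frac{v\lambda(1+\mu^2)}{k(1-\mu^2)^2}A_1,\qquad G_{sx}=0 .$$

The proof is in the Appendix.

### 5.3. Adaptive dynamics

The ancestors cooperate with a fixed probability $\kappa_0<1/2$, whatever has happened before. In this subsection $v,\zeta,\omega$ are evaluated at $\kappa_0$. Put
$$\lambda_*=\kappa_0\alpha+(1-\kappa_0)\beta,\qquad \Gamma=\exp\int_{-\zeta\lambda_*/\omega}^{\alpha-\beta}\frac{\omega\,d\nu}{\zeta\lambda_*-2v\nu/k}.$$

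**Theorem 2.** *Fix $\kappa_0\in(0,1/2)$ and $\sigma$. There is a constant $C$, depending only on these, with the following property. Take any regular graph of degree*
$$k>\frac{2(1-\kappa_0)}{1-2\kappa_0},$$
*and any dilemma with $\varepsilon:=\max(\alpha,\beta)\le1/C$. Start (2) at $p_0=p_1=q_0=q_1=\kappa_0$, and let $\tau=\varepsilon t/k$. Then for $0\le\tau\le1/(C\varepsilon)$,*
$$|p_1-p_0-\alpha|+|q_1-q_0-\beta|\le C\varepsilon\,(e^{-\tau/C}+\varepsilon), \tag{9}$$
$$|p_0-q_1-\chi\lambda_*(\Gamma-1)|\le C\varepsilon\,(e^{-\tau/C}+\varepsilon+\varepsilon\tau). \tag{10}$$
*Moreover, a single player who switches to any other strategy, of any memory, changes her average of (1) by at most the right side of (9).*

In a weak dilemma $\beta=0$ and $\Gamma>1$. So for $1\ll\tau\ll1/\varepsilon$, up to errors $o(\alpha)$, the population plays
$$p_D(x)=q,\qquad p_C(x)=q+\chi\kappa_0\alpha(\Gamma-1)+\alpha x .$$
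The line after defection is horizontal and the line after cooperation rises. When the network has positive clustering, the second line starts strictly above the first. This is the experimental pattern, although the ancestors had neither reciprocity nor mood. For the value $\kappa_0=0.17$ of Grujić et al. (2012), the condition on the degree is $k\ge3$.

*Proof.* Rescale time so that $\sigma(\kappa_0)=1$. We work in the region where all four probabilities are within $L\varepsilon$ of $\kappa_0$. The constant $L$ is chosen in Step 3, and until then the $O$-terms may depend on it.

*Step 1: removing the fast direction.* The error in $G_1$ can exceed all the other terms of (7), so we use coordinates that $G_1$ does not affect.

Let $X_0$ be the vector field multiplying $G_1$ in (2). It depends on neither the graph nor the payoffs. At the ancestral rule it changes $\lambda$ at the rate $-\zeta\omega\ne0$. By the flow-box theorem, near that rule there are smooth functions $K,M,N$ that are constant along $X_0$ and equal $\kappa-\kappa_0,\mu,\nu$ on $\{\lambda=0\}$. By (8), up to terms of second order,
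$$K=\kappa-\kappa_0+\frac\omega\zeta\lambda,\qquad M=\mu-\lambda,\qquad N=\nu+\frac\zeta\omega\lambda .$$
At the ancestral rule their derivatives along the other three directions are as follows.

| | $dK$ | $dM$ | $dN$ |
|---|---|---|---|
| $\mathbf w\otimes\mathbf e$ | $\omega/\zeta$ | $-1$ | $0$ |
| $\mathbf e\otimes\mathbf w$ | $0$ | $1$ | $-\zeta/\omega$ |
| $\mathbf e\otimes\mathbf e$ | $-1$ | $0$ | $2/\omega$ |

Within our region these entries vary by $O(\varepsilon)$, while $G_x,G_s,G_{sx}=O(\varepsilon^2/k)$. Writing $\nu_*=\alpha-\beta$, part (i) of the Lemma gives
$$\begin{aligned}\dot\lambda&=-\zeta\omega(\lambda-\lambda_*)+O(\varepsilon^2),\\ \dot N&=\frac{v}{k\omega}(\nu_*-\nu)\Big(\zeta\lambda-\frac{2v\nu}k\Big)+O(\varepsilon^3/k),\\ \dot M&=\frac vk(\nu_*-\nu)(M+\chi\lambda)+O(\varepsilon^3/k),\\ \dot K&=\frac vk(\nu-\nu_*)\Big(\frac\omega\zeta(\mu+\chi\lambda)-\frac{v\nu}k\Big)+O(\varepsilon^3/k).\end{aligned}$$
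The first equation yields $\lambda=\lambda_*(1-e^{-\zeta\omega t})+O(\varepsilon^2)$.

*Step 2: the slopes.* Set
$$\ell=\frac{\lambda_*}\varepsilon,\quad Y_*=\frac{\nu_*}\varepsilon,\quad Y=\frac N\varepsilon-\frac{\zeta\ell}\omega,\quad Z=\frac M\varepsilon+\chi\ell,\quad F(Y)=\zeta\ell-\frac{2vY}k .$$
Let $E$ stand for any term of size $O(\varepsilon+e^{-\zeta\omega k\tau/\varepsilon})$, so that $\int_0^\tau|E|=O(\varepsilon+\varepsilon\tau)$. Then $\nu/\varepsilon=Y+E$, and
$$\frac{dY}{d\tau}=\frac v\omega(Y_*-Y)F(Y)+E,\qquad \frac{dZ}{d\tau}=v(Y_*-Y)Z+E, \tag{11}$$
with $Y(0)=-\zeta\ell/\omega<0$ and $Z(0)=\chi\ell$.

We have $\kappa_0\le\ell\le1$ and $\kappa_0Y_*\le\ell$. So for $Y\le\max(0,Y_*)$,
$$F(Y)\ge\ell\Big(\zeta-\frac{2(1-\kappa_0)}k\Big)\ge2\delta .$$
Here $\delta>0$ depends only on $\kappa_0$, because $k$ is an integer above the stated bound. Hence $F\ge\delta$ for $Y\le\max(0,Y_*)+\delta$.

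As long as $Y$ stays in this range, variation of constants gives
$$Y-Y_*=(Y(0)-Y_*)\exp\Big(-\frac v\omega\int_0^\tau F\Big)+O(\varepsilon).$$
Without the error term, $Y$ would lie between $Y(0)$ and $Y_*$. So for small $\varepsilon$ it never leaves the range, and
$$|Y-Y_*|\le3e^{-v\delta\tau/\omega}+O(\varepsilon). \tag{12}$$

*Step 3: the orbit stays in the region.* Let $\tau\le1/(C\varepsilon)$, with $C$ large in terms of $L$. By (12), $\int_0^\tau|Y-Y_*|$ is bounded by a constant independent of $L$. By (11) the same is true of $Z$, and then, by the equation for $\dot K$, of $K/\varepsilon$. Thus $\lambda,K,M,N$ are all at most $C_0\varepsilon$ in absolute value, with $C_0$ independent of $L$. Choosing $L$ large in terms of $C_0$, the orbit cannot reach the boundary of the region in this time.

*Step 4: conclusion.* Estimate (9) follows from (6), (12) and the formula for $\lambda$. These also bound $|A_0|+|A_1|$ by the right side of (9), so the last assertion follows from the Lemma.

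For (10), put $I=v\int_0^\tau(Y_*-Y)$. The second equation in (11) gives $Z=\chi\ell e^{I}+O(\varepsilon+\varepsilon\tau)$. The first gives
$$I=\omega\int_{Y(0)}^{Y(\tau)}\frac{dy}{F(y)}+O(\varepsilon+\varepsilon\tau)=\log\Gamma+O(e^{-\tau/C}+\varepsilon+\varepsilon\tau).$$
Since $p_0-q_1=M+O(\varepsilon^2)$, this proves (10). ∎

The proof shows two stages. At first, selection against cooperation acts most strongly on the probabilities used most often, namely those that follow a neighbor's defection. This creates reciprocity, until cooperating breaks even on average. Then a slower selection on the timing of cooperation shifts responsiveness between the two moods, until cooperating breaks even against cooperators and defectors separately.

## 6. Networks of large degree

The slopes in Theorem 2 are small. We now allow slopes and inertia of order one, and assume instead that the overlap $\rho$ is small. This holds at large degree for graphs of girth at least five and for hypercubic lattices, where $\rho\le3/k$.

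**Theorem 3.** *Fix $\alpha>0$ and $\beta\ge0$. All constants below are independent of the graph.*

*(a) Let $\mathcal K$ be a compact set of linear rules with $\eta<1$. Every rest point of (2) in $\mathcal K$ satisfies*
$$p_1-p_0=(1-\mu)\alpha+O(\rho),\qquad q_1-q_0=(1-\mu)\beta+O(\rho).$$
*If $\alpha\ge1$ and $\rho$ is small enough, there is no rest point in $\mathcal K$.*

*(b) Let $\beta=0$ and $\alpha<1$, and let $\sigma$ be constant. Let $\Sigma$ be the surface of rules with $q_1=q_0$ and $p_1-p_0=(1-\mu)\alpha$. Take any point of $\Sigma$ with*
$$\mu\ge0,\qquad \kappa<\frac{1-\alpha}{2-\alpha}. \tag{13}$$
*There are a neighborhood of this point and a constant $C$ such that, if $\rho\le1/C$, every orbit starting in the neighborhood satisfies*
$$\operatorname{dist}(p(t),\Sigma)\le C\big(e^{-t/(Ck)}+\rho\big)\qquad\text{for }0\le t\le k/(C\rho).$$

The condition $\alpha<1$ says $(T-P)/(T-R)>k$.

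*Proof.* (a) At a rest point all four coefficients in (7) vanish. By part (ii) of the Lemma, $G_1=0$ gives $A_0=O(\rho)$. Hence $\lambda$ is bounded away from zero for small $\rho$, and $G_s=0$ gives $A_1=O(\rho)$. The slopes follow from (6). Finally,
$$1-p_1=(1-\kappa)\big(1-\mu-(p_1-p_0)\big)=(1-\kappa)(1-\mu)(1-\alpha)+O(\rho),$$
and the left side is bounded away from zero on $\mathcal K$.

(b) Take $\sigma=1$. At the given point $\kappa<1/2$ and $\lambda=\kappa\nu>0$, so $\eta=\mu+\alpha(1-\mu)<1$. Near it the Lemma gives
$$\dot p=G_1X_0+\frac{A_1}kX_1+O\Big(\frac{|A_0|+\rho}k\Big),$$
where $X_0=\mathbf w\otimes\mathbf w$ and $X_1=c_x\,\mathbf w\otimes\mathbf e+c_s\,\mathbf e\otimes\mathbf w$. The functions $c_x,c_s$ are smooth, with $c_x\ge0$ and $c_s>0$ at the point.

Put $\gamma=q_1-q_0$ and $\theta=\nu-\alpha(1-\mu)$. Then $(1-\mu)A_0=\gamma+\kappa\theta$ and $(1-\mu)A_1=\theta$. On $\Sigma$ we have $\nu/(1-\mu-\lambda)=\psi:=\alpha/(1-\alpha\kappa)$. Let
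$$\Lambda=\zeta-\psi\omega=\frac{1-2\kappa-\alpha(1-\kappa)}{1-\alpha\kappa}.$$
The second inequality in (13) says exactly that $\Lambda>0$. From (8) we obtain the following derivatives on $\Sigma$.

| | $d\gamma$ | $d\theta$ |
|---|---|---|
| $\mathbf w\otimes\mathbf w$ | $-\zeta(1-\kappa)$ | $\zeta^2-\alpha\omega\Lambda$ |
| $\mathbf w\otimes\mathbf e$ | $2(1-\kappa)$ | $-2\zeta+\alpha\zeta\Lambda$ |
| $\mathbf e\otimes\mathbf w$ | $\zeta$ | $-2\zeta+\alpha\omega(2-\psi\zeta)$ |

The first row gives $(1-\mu)X_0A_0=-\omega(\zeta+\alpha\kappa\Lambda)<0$. The determinant of the first and second rows is $\alpha(1-\kappa)\Lambda$, and that of the first and third rows is $\zeta\Lambda$. Therefore
$$J:=X_0A_0\,X_1A_1-X_0A_1\,X_1A_0=\frac{\Lambda\,[c_x\alpha(1-\kappa)+c_s\zeta]}{(1-\mu)^2}>0. \tag{14}$$

Project along the orbits of $X_0$ onto $\{A_0=0\}$. Let $B,\tilde\kappa,\tilde\mu$ be the values of $A_1,\kappa,\mu$ at the projected point. Then $(A_0,B,\tilde\kappa,\tilde\mu)$ are local coordinates, and the last three are constant along $X_0$. Moreover $B=A_1+O(|A_0|)$, and $X_1B=J/X_0A_0<0$ at the given point.

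In a small neighborhood, therefore,
$$\dot A_0=-b_0A_0+O(\rho),\qquad k\dot B=-b_1B+O(|A_0|+\rho),$$
where the functions $b_0,b_1$ are bounded below by a positive constant. We have used $1/k\le\rho$. If initially $|A_0|+|B|\le d$, variation of constants gives
$$|A_0|+|B|\le C\big(d\,e^{-t/(Ck)}+\rho\big).$$
The coordinates $\tilde\kappa,\tilde\mu$ move at speed $O\big((|A_0|+|B|+\rho)/k\big)$, so their displacement is $O(d+\rho t/k)$. For small $d$, and after enlarging $C$, the orbit thus remains in the neighborhood during the stated time. Since $\Sigma=\{A_0=B=0\}$, the theorem follows. ∎

The bound on $\kappa$ is sharp for the limiting equations. If $(1-\alpha)/(2-\alpha)<\kappa<1/2$, then (14) is negative, so either the fast or the slow direction repels.

## 7. Discussion

Moody conditional cooperation need not be postulated. It is an exact equilibrium of the weak Prisoner's Dilemma in groups of every size. Under the hypotheses of Theorem 2, selection also assembles it from unconditional behavior.

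The three features of the experimental curves have separate causes. The rising line compensates the temptation $T-R$. The horizontal line reflects $P=S$. For unconditional ancestors, the gap between the lines at $x=0$ is proportional, at leading order, to the clustering. Against the evolved rule, a lone cooperator and a lone defector earn nearly the same as the residents. This recalls the nearly equal earnings seen in the experiment, although it does not imply that the three types can coexist in sizable proportions.

The threshold of Theorem 3 has the form of the rule $b/c>k$ of Ohtsuki et al. (2006), which Rand et al. (2014) found to predict stable cooperation among human subjects. The original derivation rests on the assortment produced by local imitation. There is no assortment here. The factor $k$ arises because each neighbor's responsiveness is shared among $k$ partners.

The results have three main limits.

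- The lattice experiment has $\alpha=2.4$, outside the range in which we prove attraction. Its payoffs are covered by Theorem 1, which concerns groups and claims neither uniqueness nor dynamical stability. We therefore explain the shape of the observed rule, and not its fitted values.
- The dynamical results assume linear rules and small, independent mutations. We have not proved that (2) has exact interior rest points for $k\ge2$, nor determined where the residual drift leads after the stated times.
- The slope after defection is predicted to increase with $P-S$. This can be tested, but an evolved rule need not adjust to laboratory payoffs, and learning may produce similar patterns for other reasons.

## Appendix. Proof of the Lemma

### A.1. Moment equations

Put $y_a=s_a-\kappa$ and $\xi_a=x_a-\kappa$, and let
$$r_a=\mu y_a+\lambda\xi_a+\nu y_a\xi_a .$$
For a set $A$ of vertices, let $y_A$ and $r_A$ be the corresponding products.

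Place the mutant at $i$ and perturb her rule by a multiple of $f\in\{1,\xi_i,y_i,y_i\xi_i\}$. We call the last three choices *centered*. Let $\langle\cdot\rangle$ be the unperturbed stationary expectation, and let $D$ be its derivative under the perturbation. Then $G_f$ is the average of $D(U_i)$ over $i$.

Players randomize independently, so stationarity gives
$$\langle y_A\rangle=\langle r_A\rangle,\qquad D(y_A)=D(r_A)+\mathbf 1_{i\in A}\langle f\,r_{A\setminus i}\rangle,\qquad D(1)=0. \tag{15}$$
Applying this to each neighbor of $i$ and substituting in (1), we obtain the exact identity
$$\begin{aligned}D(U_i)={}&A_0D(y_i)+A_1D(y_i\xi_i)-(\alpha-\beta)\kappa D(\xi_i)\\&+\frac1{k(1-\mu)}\sum_{j\sim i}\ \sum_{l\sim j,\ l\ne i}\big[\lambda D(y_l)+\nu D(y_jy_l)\big].\end{aligned} \tag{16}$$

We estimate these terms by a contraction argument of the kind standard for weakly interacting particle systems. Let $h=\max(\kappa,1-\kappa)$. Every function has a unique expansion $F=\sum_AF_Ay_A$. Define
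$$[F]=F_\emptyset,\qquad \|F\|=\sum_A|F_A|h^{|A|}.$$
This norm is submultiplicative, because $y_a^2=v+\zeta y_a$ and $v+|\zeta|h=h^2$.

For a linear functional $\Psi$, let $|\Psi|$ be the maximum of $|\Psi(y_A)|h^{-|A|}$ over nonempty $A$. A subscript restricts the maximum to a family of sets. The family *out* consists of the sets avoiding $i$.

In the expansion of $r_A$, each $a\in A$ contributes $\mu y_a$, $\lambda y_{a'}$ or $\nu y_ay_{a'}$. Here the $a'$ are independent uniform neighbors, over which we average. The part of $r_A$ coming from events of probability at most $\pi$ has norm at most $\pi(\eta h)^{|A|}$. Since $\eta$ is bounded away from $1$, the factor $\eta^{|A|}$ absorbs all powers of $|A|$ below. For centered $f$, the product $f\,r_{A\setminus i}$ has the same kind of expansion, with the choice at $i$ prescribed and one factor $\eta$ fewer.

Call a primed index a *repeat* if it belongs to $A$ or equals an earlier primed index. Given the earlier indices, this has probability at most $2|A|/k$. A monomial has a constant term only if each of its indices occurs at least twice, which requires a repeat. Also $[r_a]=0$, and $[f]=0$ for centered $f$.

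Thus (15) gives $|\langle\cdot\rangle|\le\eta|\langle\cdot\rangle|+O(\eta^2/k)$. It then gives $|D|\le\eta|D|+O(\eta/k)$ for centered $f$, and $|D|\le\eta|D|+2$ for $f=1$. If $i\notin A$, a monomial of $r_A$ involves $i$ with probability at most $|A|/k$, so $|D|_{\rm out}\le\eta|D|_{\rm out}+O(\eta/k)|D|$. Altogether,
$$|\langle\cdot\rangle|=O(\eta^2/k),\quad |D|=\begin{cases}O(\eta/k)&f\text{ centered},\\O(1)&f=1,\end{cases}\quad |D|_{\rm out}=O(\eta/k)\,|D|. \tag{17}$$

For $j\sim i$ with $c_{ij}$ common neighbors, pairing the indices gives
$$[y_ir_j]=\frac{\lambda v}k,\qquad [\xi_ir_j]=\frac vk\Big(\mu+\frac{c_{ij}}k\lambda\Big),\qquad [y_i\xi_ir_j]=\frac{\nu v^2}{k^2}. \tag{18}$$

### A.2. Part (i)

Let $f$ be centered. By (15) and (17),
$$D(y_i)=O(\varepsilon^2/k),\qquad D(y_iy_j)=[fr_j]+O(\varepsilon^3/k).$$
The last two terms of (16) are $O(\varepsilon k)|D|_{\rm out}=O(\varepsilon^3/k)$. Inserting (18) and averaging over $i$ gives $G_x$, $G_s$ and $G_{sx}$.

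For $f=1$ we have $D(y_i)=1+O(\varepsilon)$ and $D(y_iy_j)=O(\varepsilon^2)$. The last two terms of (16) are $O(\varepsilon^2)$. This gives $G_1$.

Finally, let $i$ use an arbitrary strategy, and let $\langle\cdot\rangle'$ be any limit point of the time-averaged expectations. The functional $D=\langle\cdot\rangle'-\langle\cdot\rangle$ has $|D|\le2$ and satisfies $D(y_A)=D(r_A)$ for $i\notin A$. Only this relation was used to derive (16) and the last bound in (17). Hence $D(U_i)=O(|A_0|+|A_1|+\varepsilon^2)$.

### A.3. Part (ii)

Put $\vartheta=1/k$ for centered $f$ and $\vartheta=1$ for $f=1$. Then $|D|=O(\vartheta)$ and $|D|_{\rm out}=O(\vartheta/k)$.

*Loose sets.* Call a set *loose* if it has at least three elements or consists of two nonadjacent vertices.

Let $|A|\ge2$, and consider any term of $r_A$ other than the term $\mu^2y_A$ of an edge $A$. Outside an event of probability $O(|A|^2\rho)$, this term is a multiple of $y_B$ with $B$ loose. Indeed, without repeats $|B|\ge|A|$. If $|B|=2$, we use that a uniform neighbor of $a$ is adjacent to a given vertex other than $a$ with probability at most $\rho$.

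If $A$ is loose, a constant term arises with probability $O(|A|^4\rho/k)$. For $|A|\ge3$ it needs two repeats, and for a nonadjacent pair $\{a,b\}$ it needs $a'=b'$.

Inserting these two facts and (17) in (15) gives
$$|\langle\cdot\rangle|_{\rm loose}\le\eta|\langle\cdot\rangle|_{\rm loose}+O(\rho/k),$$
so $|\langle\cdot\rangle|_{\rm loose}=O(\rho/k)$. The source term in (15) is then $O(\rho\vartheta)h^{|A|}$ for loose $A$, and the same argument gives $|D|_{\rm loose}=O(\rho\vartheta)$.

For an edge $\{i,j\}$ the same expansion yields
$$\begin{aligned}(1-\mu^2)\langle y_iy_j\rangle&=[r_ir_j]+O(\rho/k)=2\mu\lambda v/k+O(\rho/k),\\(1-\mu^2)D(y_iy_j)&=\langle fr_j\rangle+O(\rho\vartheta).\end{aligned} \tag{19}$$
For centered $f$ it also gives $\langle fr_j\rangle=[fr_j]+O(\rho/k)$, with an additional term $\mu\langle y_iy_j\rangle$ when $f=y_i$. So, by (18), up to errors $O(\rho/k)$,
$$\langle y_ir_j\rangle=\frac{\lambda v}k\,\frac{1+\mu^2}{1-\mu^2},\qquad \langle\xi_ir_j\rangle=\frac{\mu v}k,\qquad \langle y_i\xi_ir_j\rangle=0. \tag{20}$$

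*Far sets.* Call a set *far* if it avoids $i$ and contains a vertex $a$ not adjacent to $i$. In each term of $r_A$ for such a set, mark the index $a$ if it is retained, and mark $a'$ otherwise. The marked index cannot be $i$.

The event that the marked index is adjacent to $i$, or occurs twice, has probability $O(|A|\rho)$. The same bound holds conditionally on $b'=i$ for any given $b\ne a$. Outside this event every resulting monomial contains the marked index. Such a monomial is far unless it contains $i$, which has probability $O(|A|/k)$, and in that case it is loose. Therefore
$$|D|_{\rm far}\le\eta|D|_{\rm far}+O(1/k)|D|_{\rm loose}+O(\rho)|D|_{\rm out}+O(\rho/k)|D|,$$
and so $|D|_{\rm far}=O(\rho\vartheta/k)$.

*Conclusion.* In the double sum of (16), for each $j$, all but at most $\rho k$ choices of $l$ give far sets. The remaining choices give sets avoiding $i$. Hence
$$D(U_i)=A_0D(y_i)+A_1D(y_i\xi_i)+O(\rho\vartheta).$$
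For centered $f$ we have $D(y_i)=O(1/k)$, and (19) and (20) give the stated formulas. For $f=1$, (19) gives $D(y_i\xi_i)=O(\rho)$, and (15) then gives $(1-\mu)D(y_i)=1+O(\rho)$. This yields $G_1$. ∎
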